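# P-Completeness of Approximate A-, E- and V-Optimal Design via Certified Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental designs are commonly computed by solving a convex relaxation and rounding its solution. We prove that for A-, E- and V-optimality in dimension $p$, approximating this relaxation within a factor $p^{\gamma}$ is P-complete under NC reductions, for a small constant $\gamma>0$. The same holds for G-optimality without replacement. Unless P = NC, no algorithm with polynomial work and polylogarithmic depth therefore achieves even a constant factor. The result extends to covering semidefinite programs, for which a fast parallel solver was an open problem, and to $\ell_q$ regression for every fixed rational $q\ge1$ other than $2$ and for $q=\infty$. The main tool is a fingerprint with logarithmic seed and output length whose collisions have short certificates.

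## 1. Introduction

Let $\mathbf X\in\mathbb Q^{n\times p}$ be a pool of candidate experiments for a linear regression model, with rows $x_1,\dots,x_n$. Given a budget $k$ and a criterion $f$, the *continuous design problem* is

$$\min_{\pi\ge 0}\ f\Big(\sum_{i=1}^n\pi_ix_ix_i^\top\Big)\quad\text{s.t.}\quad \|\pi\|_1\le k,\qquad \|\pi\|_\infty\le1\ \text{ if } b=2. \tag{1}$$

Here $b=1$ means selection with replacement and $b=2$ means selection without replacement. The *exact* problem also requires $\pi$ to be integral.

Allen-Zhu et al. (2017) showed that one rounding procedure turns a solution of Eq. (1) into a good exact design for all six standard criteria (A, D, T, E, V and G), with $k$ only linear in $p$. They ended by asking for rapidly converging methods for Eq. (1) itself, particularly for E- and G-optimality.

For D-optimality such a method exists: $O(\varepsilon^{-1}\log n)$ rounds of reweighting and matrix inversion give a $(1+\varepsilon)$-approximation (Cohen et al., 2019). Since a single rounding argument serves every criterion, one might expect the same of the solver. We show that this is false unless P = NC.

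Call an approximation task *P-hard* if an NC algorithm can decide the circuit value problem with one call to any routine for that task.

**Theorem 1.1.** *Each of the following tasks is P-hard for some constant $\gamma>0$, which may depend on $f$ or $q$.*

1. *Approximating the optimum of Eq. (1) within a factor $p^\gamma$, or finding a $p^\gamma$-approximate design, in each of these cases:*
   - *$f$ is the A-, E- or V-criterion, or Kiefer's criterion $f_r$ for a fixed rational $r>0$, with $b\in\{1,2\}$ and $k=4p$;*
   - *$f$ is the G-criterion, with $b=2$ and $k=4p^3$.*

   *The same holds for the exact problem. In the hard instances, $n$, the bit length and the condition number of $\mathbf X$ are polynomial in $p$.*

2. *Approximating within $p^\gamma$ the covering semidefinite program*
$$\min\Big\{\|\pi\|_1:\ \pi\ge0,\ \sum_i\pi_ix_ix_i^\top\succeq \mathbf I\Big\},$$
   *even for polynomially conditioned $\mathbf X$.*

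3. *Approximating $\min_\beta\|\mathbf A\beta-y\|_q$ within $n^\gamma$, where $\mathbf A$ has $n$ rows and $q$ is either $\infty$ or a fixed rational number in $[1,\infty)\setminus\{2\}$.*

Convex programming and rounding solve all these tasks in polynomial time, so they are P-complete.

*Table 1. Parallel complexity of Eq. (1). "NC" refers to a $(1+\varepsilon)$-approximation for fixed $\varepsilon$ (Proposition 4.1). "P-complete" refers to a $p^\gamma$-approximation.*

| Criterion | With replacement | Without replacement |
|---|---|---|
| D, T | NC | NC |
| G | NC | **P-complete** |
| A, E, V | **P-complete** | **P-complete** |

The theorem has the following consequences.

- Matrix products, inverses and sorting are in NC. Unless P = NC, polylogarithmically many rounds of such operations, on numbers of polynomial bit length, cannot solve the hard cases. A solver of polynomial size and depth $p^{o(1)}$ would give every problem in P circuits of polynomial size and subpolynomial depth.
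- Up to the value of $\gamma$, the ratio is the right one. With replacement, an $O(p)$-approximation is in NC for all six criteria (Sec. 4). Least squares approximates $\ell_q$ regression within $n^{|1/2-1/q|}$.
- Unless P = NC, covering semidefinite programs, and hence mixed packing–covering ones, have no NC approximation algorithm. This remains true if the depth may depend polylogarithmically on the width.
- Unless P = NC, least squares is the only problem among these $\ell_q$ regressions that can be approximated within a constant in NC.

The proof encodes each state of a reversible computation by a random fingerprint. Linear equations link consecutive fingerprints, and any solution that leaves the true computation must have a large norm. Ordinary tree hashing would spend logarithmically many random bits at each of logarithmically many levels, giving instances of quasi-polynomial size. Our main construction reduces the total to a single logarithm. This yields both a polynomial-size reduction and a polynomial gap.

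### 1.1. Notations

NC is the class of problems solved by uniform Boolean circuits of polynomial size and polylogarithmic depth; see Greenlaw et al. (1995). We use that ranks, linear systems and orthogonal projectors over $\mathbb Q$, and ranks over $\mathbb F_2$, are computable in NC (Borodin et al., 1982; Mulmuley, 1987).

We write $\Sigma$ for the information matrix $\sum_i\pi_ix_ix_i^\top$ and $\mathbf e_i$ for the standard basis vectors. A *signed measure* $\nu$ on a finite set is any real function on it, and $\nu\{E\}$ is its sum over $E$. The unit mass at $s$ is $\delta_s$.

### 1.2. Related work

Rounding guarantees for Eq. (1) were sharpened by Allen-Zhu et al. (2021), Nikolov et al. (2022) and Lau et al. (2024). These results take the continuous solution as given.

Positive linear programs can be approximated in NC (Luby & Nisan, 1993; Young, 2001). So can packing semidefinite programs (Jain & Yao, 2011; Allen-Zhu et al., 2016; Peng et al., 2016). Jambulapati et al. (2020) proposed an extension to matrix covering constraints. They later reported an error in the iteration bound and restated the question as open. For $\ell_q$ regression, the published worst-case bounds require polynomially many linear solves (Jambulapati et al., 2022; Adil et al., 2023).

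Approximating general linear programs is P-complete (Serna, 1991; Megiddo, 1992). Those reductions rely on inequalities being satisfied exactly, whereas a norm approximation may violate its inequalities by a large factor. Closer to our work, Kalai et al. (2016) prove hardness of approximating linear programs over a fixed polyhedron. Their reduction is quasi-polynomial and uses the no-signaling proofs of Kalai et al. (2014).

Several of our ingredients are borrowed:

- Elfving (1952) linked design to $\ell_1$ minimization.
- Reversible simulation is due to Bennett (1973) and Toffoli (1980).
- Tree hashing is due to Wegman & Carter (1981).
- Signed measures represent no-signaling strategies in Chiesa et al. (2018).
- Lemma 3.5 exploits $q\ne2$ in the spirit of Fefferman (1971), and telescoping such estimates is reminiscent of Lafforgue (2009).

To our knowledge, the certified fingerprint of Sec. 3.2 is new.

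## 2. Optimality criteria and $\ell_1$ minimization

For positive definite $\Sigma$, the criteria are

$$f_A=\tfrac1p\operatorname{tr}\Sigma^{-1},\qquad f_D=(\det\Sigma)^{-1/p},\qquad f_T=p/\operatorname{tr}\Sigma,\qquad f_E=\|\Sigma^{-1}\|_2,$$

$$f_V=\tfrac1n\sum_ix_i^\top\Sigma^{-1}x_i,\qquad f_G=\max_ix_i^\top\Sigma^{-1}x_i,\qquad f_r=\big(\tfrac1p\operatorname{tr}\Sigma^{-r}\big)^{1/r}.$$

Thus $f_1=f_A$ and $f_\infty=f_E$. All but $f_T$ are set to $+\infty$ on singular matrices.

For a rational orthogonal projector $\Pi\in\mathbb Q^{N\times N}$ and a nonzero rational vector $c=\Pi c$, put

$$e_q(\Pi,c)=\min\{\|y\|_q:\Pi y=c\}.$$

If $1/q+1/q'=1$, duality gives

$$e_q(\Pi,c)=\max\{\langle c,u\rangle:\ \Pi u=u,\ \|u\|_{q'}\le1\}. \tag{2}$$

**Lemma 2.1.** *In each case of Theorem 1.1(1), an NC algorithm maps $(\Pi,c)$ to a design instance with $p=N$, the stated $k$, and polynomial pool size and condition number. An $\alpha$-approximate value or design, continuous or exact, yields in NC an $O(\sqrt\alpha)$-approximation of $e_1(\Pi,c)$.*

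*Proof.* Rescale so that $1\le\|c\|_2\le2$, and write $e=e_1(\Pi,c)\in[1,2\sqrt N]$. Let $y$ and $u$ be primal and dual optimal. Let $\mathbf X_0$ have the $2N$ rows $\Pi\mathbf e_i$ and $\mathbf e_i$, so that $\mathbf X_0^\top\mathbf X_0=\mathbf I+\Pi$.

Every row $x$ satisfies $|\langle x,u\rangle|\le1$. By Cauchy–Schwarz, every nonsingular design of total weight at most $k$ has

$$c^\top\Sigma^{-1}c\ \ge\ \frac{\langle c,u\rangle^2}{u^\top\Sigma u}\ \ge\ \frac{e^2}{k}. \tag{3}$$

Conversely, select $\Pi\mathbf e_i$ exactly $\lceil k|y_i|/(4e)\rceil$ times and $\mathbf e_i$ exactly $\lceil k/(4N)\rceil$ times. For $k\ge4N$ this uses at most $k$ points. Its information matrix $\Sigma_0$ satisfies

$$\Sigma_0\succeq\frac{k}{4N}\mathbf I,\qquad c^\top\Sigma_0^{-1}c\le\frac{4e^2}{k}. \tag{4}$$

The second bound is Cauchy–Schwarz applied to $\langle c,v\rangle=\sum_iy_i\langle\Pi\mathbf e_i,v\rangle$.

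*The criteria $f_r$, $0<r\le\infty$, with $b=1$.* Put $\eta=N^{-\lceil1+1/r\rceil}$ and $\mathbf B=\eta\mathbf I+cc^\top$, and use the pool $\mathbf X_0\mathbf B^{-1}$. Its inverse information matrix is $\mathbf B\Sigma^{-1}\mathbf B$, where $\Sigma$ still refers to $\mathbf X_0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues.

Testing on $c$ gives $\lambda_1\ge c^\top\Sigma^{-1}c$. For $\Sigma_0$, Eq. (4) gives $\lambda_1=\|\Sigma_0^{-1/2}\mathbf B\|_2^2\le36e^2/k$. Restricting to $c^\perp$ gives $\lambda_2\le4N\eta^2/k$. Hence $p^{1/r}f_r\ge c^\top\Sigma^{-1}c$ for every design, and $p^{1/r}f_r\le 36\cdot2^{1/r}e^2/k$ at $\Sigma_0$.

*V-optimality with $b=1$.* Append to $\mathbf X_0$ a total of $4N^4$ copies of $c/(2N)$. Eq. (3) still holds because $e\le2N$. Now $nf_V\ge N^2c^\top\Sigma^{-1}c$ for every design, and $nf_V\le12N^2e^2/k$ at $\Sigma_0$.

*The same criteria with $b=2$.* Repeat every row $k$ times. This changes neither the criterion nor the attainable information matrices.

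*G-optimality with $b=2$.* Take $k=4N^3$ copies of $\mathbf X_0$ and the single row $Nc$. Then $u^\top\Sigma u\le k+N^2e^2\le2k$, so Eq. (3) holds with $2k$ in place of $k$. Moreover $f_G\ge N^2c^\top\Sigma^{-1}c$ for every design, and $f_G\le4N^2e^2/k$ at $\Sigma_0$.

In each case both optima equal a known multiple of $e^2$, up to a constant factor. Any $\alpha$-approximate design satisfies $e^2/2\le k\,c^\top\Sigma^{-1}c\le O(\alpha)e^2$, and this quantity is computable in NC. □

## 3. Hardness via certified fingerprints

Throughout this section, fix a rational $q\in[1,2)$ and set

$$d=\Big\lceil\frac{3q}{2-q}\Big\rceil,\qquad C_0=3d^2.$$

Let $\mathbb F$ be a field of characteristic two and order $Q$. We choose the constant $Q$ at the end. It is essential that the lengths and costs in Secs. 3.1 and 3.2 do not depend on $Q$.

### 3.1. Sketches and collision certificates

Identify $\mathbb F^t$ with the extension field of degree $t$. For $y\in(\mathbb F^t)^d$ and $g\in(\mathbb F^t)^{d-1}$, define

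$$h_g(y)=(y_1+g_1y_d,\ \dots,\ y_{d-1}+g_{d-1}y_d).$$

**Fact 3.1.** *If $y\ne0$, at most one $g$ satisfies $h_g(y)=0$.*

Indeed, there is no such $g$ if $y_d=0$, and otherwise each $g_i$ is determined.

A *seed* is a vector $R\in\mathbb F^P$. A *form* is a function $\ell_R(z)\in\mathbb F$ that is linear in $z\in\mathbb F^m$ for each seed.

**Definition 3.1 (Certificate).** A *certificate* is a list of triples $(t_i,J_i,B_i)$ such that:

- the $J_i$ are disjoint sets of seed positions, with $|J_i|=(d-1)t_i$;
- each $B_i$ is a tuple of $dt_i$ forms, none of which depends on any position in $J=\bigcup_jJ_j$.

Its *weight* is $\sum_it_i$. It *holds* at $(R,z)$ if $B_{i,R}(z)\neq0$ and $h_{R_{J_i}}(B_{i,R}(z))=0$ for all $i$.

A certificate thus exhibits many collisions whose inputs are all fixed before any of the colliding seeds is read.

**Definition 3.2 (Sketch).** A *sketch* $m\to m'$ of *strength* $\kappa$ and *cost* $C$ is a family of linear maps $H_R:\mathbb F^m\to\mathbb F^{m'}$, $R\in\mathbb F^{C\kappa}$, together with a *search* for each $a\in[m]$.

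The search is a decision tree of depth at most $C\kappa$. Each internal node *probes* whether a form vanishes. Each leaf carries one of two labels, which must be correct for every $(R,z)$ with $z_a\ne0$ that reaches it:

- *success*, with a coordinate at which $H_Rz$ is nonzero;
- *failure*, with a certificate of weight at least $\kappa$ that holds at $(R,z)$.

Inputs and outputs may be padded with zeros, and seeds with unused positions. We therefore treat all lengths as upper bounds.

Two sketches of the same strength can be composed on disjoint seeds, and their costs add. To search the composition, run the first search, and on success start the second from the coordinate found.

**Lemma 3.1.** *For all $m,t\ge1$ there is a sketch $m\to m/16+d^2t$ of strength $t$ and cost $C_0$.*

*Proof.* In one round, pad the message, split it into blocks of length $dt$, and apply the same $h_g$ to every block. A length $m$ becomes at most $(1-1/d)m+dt$. Perform $3d$ rounds with disjoint seeds. The final length is at most $m/16+d^2t$.

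In each round the search knows a nonzero coordinate, and it probes the $(d-1)t$ outputs of the block containing it. If one is nonzero, it continues from the first such output. Otherwise that block and the seed of that round form a certificate of weight $t$. □

### 3.2. A fingerprint of logarithmic length

Composing Lemma 3.1 directly would cost $\Theta(\log m)$. We reach constant cost with two constructions.

In the first, a failed attempt is repeated on new seeds. The failed seeds never enter the message, so failures from different levels combine into one certificate.

**Lemma 3.2 (Skipping).** *For $1\le i\le L$, let $G_i:m_{i-1}\to m_i$ be a sketch of strength $\kappa_i\ge u$ and cost $C$. If $\sum_i\kappa_i\le\kappa$, there is a sketch $m_0\to2^{2\kappa/u}m_L$ of strength $\kappa$ and cost $2C$.*

*Proof.* A *schedule* is a tuple $(j_1,\dots,j_L)$ of nonnegative integers with $\sum_ij_i\kappa_i<\kappa$. It divides an initial part of the seed into consecutive intervals: for each $i$ in turn, $j_i+1$ intervals of length $C\kappa_i$. Its output is $G_L\cdots G_1z$, where $G_i$ uses the last of its intervals.

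The sketch concatenates the outputs of all schedules. A schedule is determined by the string $0^{j_1}1\cdots0^{j_L}1$, padded with zeros to length $\lfloor2\kappa/u\rfloor$. This gives the bound on the output length.

At stage $i$, the search runs the search of $G_i$ on the current message with the next unused interval. On success it applies $G_i$ and advances to stage $i+1$. On failure it keeps the current message and tries again. It stops when stage $L$ succeeds or the failed attempts have total strength at least $\kappa$.

Before the last attempt, the failures have total strength less than $\kappa$. The earlier successes and the last attempt belong to distinct stages, so together they have strength at most $\kappa$. Thus at most $2C\kappa$ seed positions and $2C\kappa$ probes are used.

If stage $L$ succeeds, the failure counts form a schedule, and we have found a nonzero coordinate of its output. Otherwise take the union of the certificates of the failed attempts. Their sets $J$ lie in distinct failed intervals. Each of their forms depends only on successful intervals and on positions of its own interval outside $J$. The union is therefore a certificate, and its weight is at least $\kappa$. □

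**Lemma 3.3.** *For all $\kappa\ge\kappa_0(d)$ there is a sketch $2^{\kappa/4}\to\kappa^{27}$ of strength $\kappa$ and cost $4C_0$.*

*Proof.* Apply Lemma 3.2 to $L$ successive sketches from Lemma 3.1, each of strength $t$. This gives a sketch

$$m\ \to\ 4^L\big(m/16^L+2d^2t\big)\qquad\text{of strength } Lt\text{ and cost }2C_0. \tag{5}$$

Put $L_*=\max\{8,\lceil\log_2(3d^2)\rceil\}$ and $u=\lfloor\kappa/(12\log_2\kappa)\rfloor$. Define $L_1=\lfloor\kappa/16\rfloor$ and $L_{i+1}=\lceil3L_i/4\rceil$, and keep the indices with $L_i\ge L_*$. For these indices $L_{i+1}\le7L_i/8$. So for large $\kappa$ there are at most $6\log_2\kappa$ of them, and $\sum_iL_i\le\kappa/2$.

Let $G_i$ be the sketch (5) with $L=L_i$, $t=\lceil u/L_i\rceil\le\kappa$ and $m=\kappa16^{L_i}$. Its output length is at most

$$3d^2\kappa4^{L_i}\le\kappa8^{L_i}\le\kappa16^{L_{i+1}},$$

so the $G_i$ can be chained. Their strengths lie in $[u,u+L_i]$ and sum to at most $\kappa$.

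Apply Lemma 3.2 again. For large $\kappa$, the resulting sketch accepts inputs of length $\kappa16^{L_1}\ge2^{\kappa/4}$. Its output length is at most $2^{2\kappa/u}\kappa16^{L_*}\le\kappa^{27}$. □

The second construction removes the remaining polynomial in $\kappa$. In it, each of two independent sketches is compressed using the seeds of the other.

**Lemma 3.4 (Exchange).** *If $\kappa$ is a power of two, then for every $m$ there is a sketch $m\to m/(64\kappa^3)+8d^2\kappa$ of strength $\kappa$ and cost $12C_0$.*

*Proof.* Take a complete binary tree with $4\kappa$ leaves, each owning $C_0$ seed positions. For a node $v$, let $|v|$ be the number of leaves below it, and let $R_v$ be their seeds.

Every leaf holds the message $y_v=z$. The parent of siblings $v,v'$ holds

$$\big(G_{R_{v'}}y_v,\ G_{R_v}y_{v'}\big),$$

where $G$ is the sketch of Lemma 3.1 with $t=|v|$. By induction, $y_v$ depends on no seeds outside $R_v$.

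The message lengths at height $j$ satisfy $n_{j+1}\le n_j/8+d^22^{j+1}$. Hence $n_j\le m/8^j+2d^22^j$. The output is the message at the root, which has the claimed length. The search is Algorithm 1.

> **Algorithm 1** Search for the exchange sketch
>
> Maintain a family $\mathcal D$ of nodes with disjoint subtrees, initially empty. A leaf is *dead* if it lies below a node of $\mathcal D$.
>
> **while** fewer than half of the leaves are dead **do**
>
> 1. Descend from the root to a leaf, always choosing a child in which fewer than half of the leaves are dead.
> 2. Climb from this leaf, starting with coordinate $a$. At a node $v$ with sibling $v'$, run the search of $G_{R_{v'}}$ on $y_v$. On success move to the parent.
> 3. If the root is reached, **return** success.
> 4. If the search fails at $v$, add its parent to $\mathcal D$ with the certificate found. Remove the descendants of that parent from $\mathcal D$.
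>
> **return** failure, with the union of the certificates in $\mathcal D$.

A climb that adds a node $w$ uses at most $C_0(1+2+\dots+|w|/2)\le C_0|w|$ probes. By Step 1, it creates more than $|w|/2$ new dead leaves. All failed climbs together therefore use at most $8C_0\kappa$ probes. A successful climb uses at most $4C_0\kappa$.

The certificate of $w\in\mathcal D$ has weight $|w|/2$ and involves only positions of $R_w$. Its forms do not depend on its set $J$, because $y_v$ does not depend on $R_{v'}$. Since the subtrees are disjoint, the union is a certificate. At termination at least $2\kappa$ leaves are dead, so its weight is at least $\kappa$. □

**Proposition 3.1 (Certified fingerprint).** *Let $C=112C_0$. For every power of two $\kappa\ge\kappa_0(d)$ there is a sketch $2^{\kappa/4}\to10d^2\kappa$ of strength $\kappa$ and cost $C$. For fixed $d$ and $Q$, its maps, searches and certificates can be listed by uniform circuits of size $2^{O(\kappa)}$ and depth $\kappa^{O(1)}$.*

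*Proof.* Compose Lemma 3.3 with nine applications of Lemma 3.4.

For uniformity, index schedules by binary strings, with zero output on strings that are not schedules. The searches manipulate $\kappa^{O(1)}$ indices of $O(\kappa)$ bits. Given $a$ and a string of answers, the probes and the leaf label can therefore be named in time $\kappa^{O(1)}$.

Every form is a coordinate of an intermediate message of length $2^{O(\kappa)}$. For each $R$, the matrix of that message is a product of $\kappa^{O(1)}$ explicit matrices. The extension fields have degree $O(\kappa)$ and can be found by parallel exhaustive search. All choices of $a$, answers and seeds are processed in parallel. □

### 3.3. Certificates as norm bounds

Fix the sketch $H$ of Proposition 3.1, with input length $m\le2^{\kappa/4}$. States are vectors $s\in\{0,1\}^m\subset\mathbb F^m$, and $\nu$ denotes a signed measure on states.

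A *test* $\theta$ consists of two coordinates $a,a'\in[m]$, a failure leaf of the search for $a$, and a set $\Gamma$ of forms. The set $\Gamma$ contains all outputs of $H$, together with any subset of $z_a$, $z_{a'}$ and the probes on the path to the leaf. The number of tests is at most

$$\Theta=4m^24^{C\kappa}.$$

Suppose the certificate of the leaf has weight $t$, seed positions $J$ and concatenated forms $B$. Split the seed as $R=(\rho,g)$ with $g=R_J$, so that $B$ depends only on $\rho$. For $y\in\mathbb F^{dt}$, define the vector

$$\psi_{\rho,y}(\nu)=\Big(\nu\{s:\ B_\rho(s)=y,\ \Gamma_{\rho,g}(s)=v\}\Big)_{g\in\mathbb F^J,\ v\in\mathbb F^\Gamma},$$

and set

$$\|\nu\|_\theta=Q^{-|J|/2}\Big(\mathbb E_\rho\sum_y\|\psi_{\rho,y}(\nu)\|_2^q\Big)^{1/q},\qquad\|\nu\|=\max_\theta\|\nu\|_\theta.$$

For $\nu=\delta_s$ and each $\rho$, only one $y$ contributes, and its vector has exactly $Q^{|J|}$ ones. Thus $\|\delta_s\|_\theta=1$.

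**Lemma 3.5.** *Let $\varepsilon_0=2\cdot4^{C\kappa}Q^{-\kappa}$. Fix a state $s'$ and write $z=s+s'$. For every $\nu$ and all $a,a'\in[m]$, both*

$$\mathbb E_R\,\nu\{s:H_Rz=0,\ z_a\ne0\}\qquad\text{and}\qquad\mathbb E_R\,\nu\{s:H_Rz=0,\ z_a\ne0,\ z_{a'}=0\}$$

*have absolute value at most $\varepsilon_0\|\nu\|$.*

*Proof.* On either event, the search for $a$ ends in a failure leaf. Partition the event by that leaf. The certificate of the leaf holds on the corresponding part, so we may multiply the indicator of that part by the indicator of the certificate.

Now write $\mathbf 1[\ell\ne0]=1-\mathbf 1[\ell=0]$ for $z_a$ and for each nonzero answer on the path. In total this gives at most $2^{C\kappa}\cdot2^{C\kappa+1}$ terms $\pm W_\theta$, where $\theta$ is a test and

$$W_\theta=\mathbb E_R\,\nu\{s:\text{ the certificate holds at }(R,z),\ \Gamma_R(s)=\Gamma_R(s')\}.$$

Fix $\rho$ and $y=B_\rho(s)$. Then $B_\rho(z)=y+B_\rho(s')$ is determined, so whether the certificate holds depends only on $g$. By Fact 3.1 it holds for at most one $g$. The contribution of $(\rho,y)$ is therefore either zero or $Q^{-|J|}$ times one entry of $\psi_{\rho,y}(\nu)$. By Hölder's inequality,

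$$|W_\theta|\le Q^{-|J|}\,\mathbb E_\rho\sum_y\|\psi_{\rho,y}(\nu)\|_2\le Q^{-|J|/2+dt(1-1/q)}\|\nu\|_\theta.$$

Since $|J|=(d-1)t$, the exponent equals $t\big[\tfrac12-d\big(\tfrac1q-\tfrac12\big)\big]$. By the choice of $d$, this is at most $-t\le-\kappa$. □

Only this last step needs $q$ to be strictly less than $2$.

**Lemma 3.6.** *There is an explicit rational linear map $Y$, with $2^{O(\kappa)}$ output coordinates, such that $\|Y(\nu)\|_q\ge\|\nu\|/4$ for all $\nu$ and $\|Y(\delta_s)\|_q\le\Theta$ for all $s$.*

*Proof.* The dimension $D$ of $\psi_{\rho,y}$ is a power of two. Let $\sigma$ range over the $D^4$ sign vectors $\sigma(x)=(-1)^{\operatorname{Tr}\phi(x)}$, where $\phi$ is a polynomial of degree at most three over $\mathbb F_D$. These signs are 4-wise independent. The fourth moment method (Berger, 1997) gives

$$\|\psi\|_2/\sqrt3\le\big(\mathbb E_\sigma|\langle\sigma,\psi\rangle|^q\big)^{1/q}\le\|\psi\|_2.$$

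Let $Y_\theta(\nu)$ list all the numbers $\langle\sigma,\psi_{\rho,y}(\nu)\rangle$, each divided by the least power of two that is at least $Q^{|J|/2}(D^4Q^{C\kappa-|J|})^{1/q}$. Then $\|\nu\|_\theta/4\le\|Y_\theta(\nu)\|_q\le\|\nu\|_\theta$.

Concatenate over all tests. The dimension bound holds because $|J|$, $dt$ and $|\Gamma|$ are all $O(\kappa)$. □

### 3.4. Proof of Theorem 1.1

**The source problem.** A Toffoli gate replaces a bit $s_l$ by $s_l+s_as_{a'}$ modulo two, where $l\notin\{a,a'\}$. We are given gates $\tau_1,\dots,\tau_T$ on $m$ bits and two states $s_{\rm in},s_{\rm out}$. The task is to decide whether $\tau_T\cdots\tau_1(s_{\rm in})=s_{\rm out}$.

This problem is P-complete. To encode a NAND circuit, write each gate value on a fresh bit initialized to one, copy the output, and undo the computation. There is then a single accepting final state.

Set $Q=2^{4C+3}$. Let $\kappa$ be the least power of two with $\kappa\ge\max\{\kappa_0,9\}$ and $m,T\le2^{\kappa/4}$. Then $2^{O(\kappa)}$ is polynomial in the input size.

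**The affine space.** Define

$$F(\nu)=\big(\nu\{s:H_Rs=v\}\big)_{R,v}.$$

For signed measures $\nu_1,\dots,\nu_T$, let $\nu_j^+$ be the image of $\nu_j$ under $\tau_j$. Let $\mathcal A\subset\mathbb R^N$ consist of all vectors

$$\big(Y(\nu_1),Y(\nu_1^+),\dots,Y(\nu_T),Y(\nu_T^+)\big)$$

for which

$$F(\nu_1)=F(\delta_{s_{\rm in}}),\qquad F(\nu_{j+1})=F(\nu_j^+)\quad(j<T),\qquad F(\nu_T^+)=F(\delta_{s_{\rm out}}). \tag{6}$$

Padding with zeros if necessary, we have $2^\kappa\le N\le2^{O(\kappa)}$.

**Computing $\mathcal A$ in NC.** The measures have exponentially many entries, but only their images matter. Put

$$\Phi_j(s)=\big(F(\delta_s),\,F(\delta_{\tau_js}),\,Y(\delta_s),\,Y(\delta_{\tau_js})\big).$$

The vectors $\sum_s\nu_j(s)\Phi_j(s)$ form exactly the range of the polynomial-size matrix $\mathbf M_j=\sum_s\Phi_j(s)\Phi_j(s)^\top$.

Once the control bits are fixed, $\tau_j$ is a translation. Each entry of $\mathbf M_j$ is therefore an explicit combination of polynomially many solution counts of linear systems over $\mathbb F_2$. Each count is $0$ or $2^{m-\text{rank}}$, so $\mathbf M_j$ is computable in NC. Eq. (6) then presents $\mathcal A$ as a linear image of the solution set of a rational system of polynomial size.

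**Accepting circuits.** Let $s_0=s_{\rm in}$ and $s_j=\tau_js_{j-1}$. If $s_T=s_{\rm out}$, then $\nu_j=\delta_{s_{j-1}}$ satisfies Eq. (6). By Lemma 3.6,

$$\min_{y\in\mathcal A}\|y\|_q\le2T\Theta. \tag{7}$$

**Rejecting circuits.** Suppose $s_T\ne s_{\rm out}$, and let $y\in\mathcal A$ arise from $\nu_1,\dots,\nu_T$. Define the overlap

$$\omega(\nu,s')=\mathbb E_R\,\nu\{s:H_Rs=H_Rs'\}.$$

It depends on $\nu$ only through $F(\nu)$. Hence $\omega(\nu_1,s_0)=1$ and $\omega(\nu_{j+1},s_j)=\omega(\nu_j^+,s_j)$. Lemma 3.5, applied to $\delta_{s_{\rm out}}$ at a coordinate where $s_T$ and $s_{\rm out}$ differ, gives $\omega(\nu_T^+,s_T)\le\varepsilon_0$.

Let $\tau_j$ have controls $a,a'$. Split each of $\omega(\nu_j,s_{j-1})$ and $\omega(\nu_j^+,s_j)$ into three parts according to the difference $z$:

$$z_a=z_{a'}=0;\qquad z_{a'}\ne0;\qquad z_a\neq0,\ z_{a'}=0.$$

The gate does not change its controls, and it preserves the difference of two states that agree on them. So the first parts are equal. Lemma 3.5 bounds the other parts, and Lemma 3.6 then gives

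$$|\omega(\nu_j^+,s_j)-\omega(\nu_j,s_{j-1})|\le2\varepsilon_0\big(\|\nu_j\|+\|\nu_j^+\|\big)\le16\varepsilon_0\|y\|_q.$$

Summing over $j$ and using $\varepsilon_0\le1/2$, we obtain

$$\|y\|_q\ge\frac1{32\,\varepsilon_0T}. \tag{8}$$

**The gap.** The ratio of the bounds (8) and (7) is

$$\frac{1}{64\,\varepsilon_0T^2\Theta}=\frac{Q^\kappa}{512\cdot16^{C\kappa}\,T^2m^2}\ \ge\ 2^\kappa\ \ge\ N^{\gamma_0}$$

for a constant $\gamma_0=\gamma_0(q)>0$.

Linear algebra detects whether $\mathcal A$ is empty or contains $0$, and either outcome decides the instance. Otherwise we compute in NC a representation $\mathcal A=\{y:\Pi y=c\}$ with $c=\Pi c\ne0$. Thus approximating $e_q(\Pi,c)$ within $N^{\gamma_0/3}$ is P-hard, on instances of bit length polynomial in $N$.

**The three statements.** Part 1 follows from the case $q=1$ and Lemma 2.1. Part 2 follows because the covering program has value $k$ times the optimum of Eq. (1) for $f_E$ and $b=1$.

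For Part 3 with $q<2$, note that $e_q(\Pi,c)=\min_\beta\|(\mathbf I-\Pi)\beta-c\|_q$. For the conjugate exponent $q'\in(2,\infty]$, Eq. (2) gives

$$\frac1{e_q(\Pi,c)}=\min_\beta\Big\|\Big(\Pi-\frac{cc^\top}{\|c\|_2^2}\Big)\beta-\frac{c}{\|c\|_2^2}\Big\|_{q'}.$$

This covers all remaining exponents. □

## 4. The remaining criteria

For completeness we prove the positive entries of Table 1. The method is the classical multiplicative algorithm (Silvey et al., 1978). The analysis follows the pattern of Csiszár & Tusnády (1984), Cohen et al. (2019) and Zhao (2022), adapted to upper bounds on the weights.

**Proposition 4.1.** *Suppose $\mathbf X$ has full column rank and $\varepsilon>0$ is fixed. Eq. (1) has a $(1+\varepsilon)$-approximation in NC for $f_T$ and $f_D$ with $b\in\{1,2\}$, and for $f_G$ with $b=1$.*

*Proof.* For $f_T$, sort the rows by norm. In the other cases we may assume that $\varepsilon$ is rational, and that $k\le n$ when $b=2$.

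Start from $\pi_i=k/n$. Given $\pi$, compute $\ell_i=\pi_ix_i^\top\Sigma^{-1}x_i/p$. Round it up to a positive multiple $w_i$ of $\varepsilon/n$, so that $\sum_iw_i\le1+\varepsilon$. Let the next iterate $\pi^+$ maximize $\sum_iw_i\ln\pi_i^+$ over the feasible set.

For $b=1$ this is $\pi^+=kw/\|w\|_1$. For $b=2$ it is $\pi_i^+=\min\{1,w_i/\mu\}$, with $\mu$ found by sorting. Each step is in NC, and bit lengths do not accumulate.

Let stars denote a D-optimal design, and sum only over indices with $\ell_i^*>0$. The unit vectors $u_i$ parallel to $(\Sigma^*)^{-1/2}x_i$ satisfy $\sum_i\ell_i^*u_iu_i^\top=\mathbf I/p$. Apply $\ln(u^\top\mathbf Mu)\ge u^\top(\ln\mathbf M)u$ with $\mathbf M=(\Sigma^*)^{1/2}\Sigma^{-1}(\Sigma^*)^{1/2}$ to get

$$\sum_i\ell_i^*\ln\frac{\ell_i\pi_i^*}{\ell_i^*\pi_i}\ \ge\ \ln\frac{f_D(\Sigma)}{f_D(\Sigma^*)}.$$

Optimality of $\pi^+$ gives $\sum_iw_i\pi_i^*/\pi_i^+\le1+\varepsilon$. By Jensen's inequality, the left side above is at most $\varepsilon$ when $\pi_i$ is replaced by $\pi_i^+$. Therefore

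$$\ln\frac{f_D(\Sigma)}{f_D(\Sigma^*)}\le\varepsilon+\sum_i\ell_i^*\ln\frac{\pi_i^+}{\pi_i}.$$

The last sum telescopes to at most $\ln n$. One of the first $\lceil\varepsilon^{-1}\ln(2n)\rceil$ iterates is thus within $\exp(2\varepsilon)$ of optimal.

For $b=1$ we also have $(k/p)\,x_i^\top\Sigma^{-1}x_i\le(1+\varepsilon)\pi_i^+/\pi_i$. The function $\ln(x^\top\Sigma^{-1}x)$ is convex in $\Sigma$. Telescoping shows that the average of these iterates has $f_G\le\exp(2\varepsilon)\,p/k$. Every design has $f_G\ge p/k$. Rescaling $\varepsilon$ finishes the proof. □

The last design satisfies $x_ix_i^\top\preceq O(p/k)\,\Sigma$ for all $i$. Every feasible information matrix is then at most $O(p)\Sigma$. This gives the $O(p)$-approximation mentioned in Sec. 1.

## 5. Concluding remarks and open questions

The six standard criteria share a rounding algorithm, but unless P = NC they do not share a fast parallel solver. Our lower bounds concern worst-case depth. They do not rule out solvers with small total work, or fast convergence on structured pools.

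The exponent $\gamma$ produced by the proof is very small, and we have not optimized it. The main question left open is its best value. In particular, is there an NC algorithm with ratio $p^{1-\delta}$, for some $\delta>0$, for A- or E-optimal design? It would also be useful to know which structural assumptions on $\mathbf X$ restore a polylogarithmic number of rounds.

## References

Adil, D., Kyng, R., Peng, R., and Sachdeva, S. Fast algorithms for $\ell_p$-regression. arXiv:2211.03963, 2023.

Allen-Zhu, Z., Lee, Y. T., and Orecchia, L. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In *SODA*, 2016.

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. Near-optimal design of experiments via regret minimization. In *ICML*, 2017.

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186, 2021.

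Bennett, C. H. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

Berger, B. The fourth moment method. *SIAM Journal on Computing*, 26, 1997.

Borodin, A., von zur Gathen, J., and Hopcroft, J. Fast parallel matrix and GCD computations. *Information and Control*, 52, 1982.

Chiesa, A., Manohar, P., and Shinkar, I. Testing linearity against non-signaling strategies. In *CCC*, 2018.

Cohen, M. B., Cousins, B., Lee, Y. T., and Yang, X. A near-optimal algorithm for approximating the John ellipsoid. In *COLT*, 2019.

Csiszár, I. and Tusnády, G. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1, 1984.

Elfving, G. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

Fefferman, C. The multiplier problem for the ball. *Annals of Mathematics*, 94, 1971.

Greenlaw, R., Hoover, H. J., and Ruzzo, W. L. *Limits to Parallel Computation*. Oxford University Press, 1995.

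Jain, R. and Yao, P. A parallel approximation algorithm for positive semidefinite programming. In *FOCS*, 2011.

Jambulapati, A., Lee, Y. T., Li, J., Padmanabhan, S., and Tian, K. Positive semidefinite programming: mixed, parallel, and width-independent. arXiv:2002.04830, 2020, with the authors' later error notice.

Jambulapati, A., Liu, Y. P., and Sidford, A. Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*, 2022.

Kalai, Y. T., Raz, R., and Regev, O. On the space complexity of linear programming with preprocessing. In *ITCS*, 2016.

Kalai, Y. T., Raz, R., and Rothblum, R. D. How to delegate computations: the power of no-signaling proofs. In *STOC*, 2014.

Lafforgue, V. Propriété (T) renforcée banachique et transformation de Fourier rapide. *Journal of Topology and Analysis*, 1, 2009.

Lau, L. C., Wang, R., and Zhou, H. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

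Luby, M. and Nisan, N. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

Megiddo, N. A note on approximate linear programming. *Information Processing Letters*, 42, 1992.

Mulmuley, K. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 7, 1987.

Nikolov, A., Singh, M., and Tantipongpipat, U. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47, 2022.

Peng, R., Tangwongsan, K., and Zhang, P. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135, 2016.

Serna, M. Approximating linear programming is log-space complete for P. *Information Processing Letters*, 37, 1991.

Silvey, S. D., Titterington, D. M., and Torsney, B. An algorithm for optimal designs on a finite design space. *Communications in Statistics*, 7, 1978.

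Toffoli, T. Reversible computing. In *ICALP*, 1980.

Wegman, M. N. and Carter, J. L. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22, 1981.

Young, N. E. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.

Zhao, R. The generalized multiplicative gradient method and its convergence rate analysis. arXiv:2207.13198, 2022.
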